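# Persistence in high dimensional subset selection by counting interpolating predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z^i=(Y^i,X^i_1,\dots,X^i_m)$, $i=1,\dots,n$, be a sample from a multivariate normal distribution, where $m=n^\alpha$, $\alpha>1$, and the explanatory variables may be arbitrarily correlated. Greenshtein and Ritov proved that one can asymptotically match the risk of the best linear predictor with $k$ non-zero coefficients when $k=o(n/\log n)$. We give a short elementary proof. A least absolute deviations fit can be specified by naming at most $k$ variables and at most $k$ observations through which it passes. So there are only $e^{o(n)}$ candidates, and the remaining observations are an independent test set for each of them. A one-sided tail bound and Bonferroni's inequality finish the proof. No eigenvalues, nets or Wishart distributions are needed. The same count also handles best subset least squares and a Lasso-based procedure. A direct proof that the rate is optimal is included.

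Running head: Persistence by Counting. Key words: Elemental fit, least absolute deviations, sample compression, variable selection.

## 1 Introduction

A fitted predictor is hard to evaluate because the same data are used to construct it and to test it. The difficulty largely disappears if the predictor is constructed from a few observations only, since all the others can then be used for testing. We show that subset selection in high dimensions can be put in this form.

Consider a triangular array. At stage $n$ we observe i.i.d. copies $Z^i=(Y^i,X^i)$, $i=1,\dots,n$, of $Z=(Y,X)\in R\times R^m$. Here $Z\sim F_n\in\mathcal F^n$ and $m=n^\alpha$, $\alpha>1$. Denote

$$r_i(\beta)=Y^i-\beta'X^i,\qquad L(\beta)=E(Y-\beta'X)^2,\qquad \hat L(\beta)=\frac1n\sum_{i=1}^n r_i(\beta)^2 .$$

Let $B_k$, $k=k(n)\ge1$, be the set of vectors in $R^m$ with at most $k$ non-zero entries, and let $\beta^*$ minimize $L$ over $B_k$.

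**Definition 1** *A sequence of procedures $\hat\beta$ is persistent with respect to $B_k$ if, for every sequence $F_n\in\mathcal F^n$ and every $\epsilon>0$,*

$$P\big(L(\hat\beta)>L(\beta^*)+\epsilon\big)\to0 .$$

When $\hat\beta\in B_k$, this says that $L(\hat\beta)-L(\beta^*)\xrightarrow{p}0$.

The notion is due to Greenshtein and Ritov (2004), henceforth GR. Our subject is their main theorem on subset selection, Theorem 5: under normality, persistence is attainable whenever $k=o(n/\log n)$. We also treat its two companions, optimality of the rate (their Theorem 6) and attainment through the Lasso (their Theorem 7). We do not revisit the lower rates in their Section 2, which come from an entrywise bound on the sample second moments.

Several proofs of the main theorem are available.

- GR combine $\chi^2$ calculations with an exponential bound on the least eigenvalue of a Wishart matrix, taken from the proof in Silverstein (1985).
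- Greenshtein (2006, Example 1) uses a grid of coefficients, Lipschitz bounds for both $L$ and $\hat L$, and a localization step.
- For centered data, the theorem follows from Leeb (2008, Corollary 3.5). That result rests on the exact distribution of the risk of least squares, which goes back to Breiman and Freedman (1983).
- The shortest self-contained proof that we know is the standard net argument, as in Baraniuk et al. (2008). For each subset it needs a volume bound on the size of a net, both tails of the $\chi^2$ distribution, and an approximation step from the net to the whole sphere.
- The upper tail can be avoided by using VC theory (Koltchinskii and Mendelson, 2015) or PAC-Bayesian smoothing (Oliveira, 2016).

Each of these either controls a continuum of predictors or uses the distribution theory of random matrices. Our proof does neither. It reduces the problem exactly to finitely many predictors, so there is nothing to approximate. It also shows where the rate comes from: $k$ rows and $k$ columns can be chosen in at most $(nm)^k$ ways.

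The ingredients are old. The interpolation property of least absolute deviations is classical; see Koenker and Bassett (1978). Testing a predictor on the observations that do not define it is the sample compression argument of Littlestone and Warmuth (1986). Attias et al. (2024), the closest work in method, observed that interpolation makes least absolute deviations a compression scheme. Our contribution is to obtain the theorem of GR from these ideas, for an unbounded squared loss and with no restriction on the coefficients or on the covariance of $X$. We have not seen this proof elsewhere.

Section 2 contains the probabilistic lemma. Section 3 begins with the proof of the main theorem, which uses only Lemmas 1 and 2, and then treats least squares and optimality. Section 4 treats the Lasso.

## 2 Selecting a predictor from a short list

Let $\ell(\beta,Z)\ge0$ be a loss, with finite risk $R(\beta)=E\ell(\beta,Z)$ and empirical risk $\hat R(\beta)=n^{-1}\sum_i\ell(\beta,Z^i)$. Consider the following condition.

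**A:** There is a constant $h$ such that $E\ell(\beta,Z)^2\le hR(\beta)^2$ for all $\beta$ and $n$.

Under **A**, Chebyshev's inequality at the non-random point $\beta^*$ gives

$$\hat R(\beta^*)=(1+o_p(1))R(\beta^*).\tag{1}$$

A *list of order $k$* is a finite family of random vectors in $R^m$, each of which is a function of at most $k$ observations with non-random indices.

**Lemma 1** *Assume* **A**, *and consider a list of order $k=o(n)$ with $M=e^{o(n)}$ members. There are numbers $\delta_n\to0$ such that, with probability tending to one, every member $v$ satisfies $R(v)\le(1+\delta_n)\hat R(v)$.*

**Proof.** Fix a member $v$, and condition on $k$ observations that determine it. We may assume $R(v)>0$. For the other $N=n-k$ observations, the variables $U_i=\ell(v,Z^i)/R(v)$ are i.i.d. and non-negative, with $EU_i=1$ and $EU_i^2\le h$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-tU_i}\le e^{-t+ht^2/2}$ for $t>0$. Markov's inequality with $t=\epsilon/h$ gives the familiar bound (cf. Maurer, 2003)

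$$P\Big(\sum U_i<(1-\epsilon)N\Big)\le e^{-N\epsilon^2/(2h)} .$$

Take $\epsilon^2=2h\log(nM)/N$, which tends to zero. By Bonferroni, with probability at least $1-1/n$, all members satisfy $n\hat R(v)\ge(1-\epsilon)N R(v)$. □

## 3 Persistence of subset selection under normality

We work under the following condition, where $C>0$ is a constant.

**B:** $\mathcal F^n$ is the set of all normal distributions on $R^{m+1}$, singular ones included, with $EY^2\le C$.

**Theorem 1** (GR, Theorem 5) *Under* **B**, *if $k=o(n/\log n)$, then some sequence of procedures with values in $B_k$ is persistent with respect to $B_k$.*

The procedure will minimize, over $B_k$, the mean absolute residual

$$S(\beta)=\frac1n\sum_{i=1}^n|r_i(\beta)| .$$

Let $I$ be a set of observations and $K$ a set of variables, with $|I|=|K|\le k$. Write $X_{IK}$ for the corresponding submatrix of the design. The *elemental fit* $v_{IK}$ equals $X_{IK}^{-1}Y_I$ on $K$ and zero elsewhere. If $K$ is empty or $X_{IK}$ is singular, put $v_{IK}=0$.

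**Lemma 2** *For any data, the minimum of $S$ over $B_k$ is attained at an elemental fit.*

**Proof.** The minimum is attained, since the vectors of fitted values form a finite union of subspaces. Choose a minimizer $\beta$ for which as many as possible of the numbers $\beta_j$ and $r_i(\beta)$ vanish. Let $K$ be its support and $J=\{i:r_i(\beta)=0\}$.

Suppose that some $u\ne0$, supported in $K$, has $u'X^i=0$ for all $i\in J$. Along the line $\beta+tu$ all the existing zeros are kept. In both directions from $t=0$, until a new zero appears, $S$ is given by one affine function of $t$, which is constant by minimality. A new zero does appear in some direction, since $u\ne0$. This contradicts the choice of $\beta$.

Thus $X_{JK}$ has rank $|K|$. Any set $I\subseteq J$ of $|K|$ linearly independent rows gives $\beta=v_{IK}$. □

**Proof of Theorem 1.** Suppose first that $EZ=0$, and take $\ell(\beta,Z)=|Y-\beta'X|$. Since $Y-\beta'X\sim N(0,L(\beta))$, we have

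$$R(\beta)=\sqrt{2L(\beta)/\pi},$$

and **A** holds with $h=\pi/2$. The elemental fits form a list of order $k$ with at most $(1+nm)^k=e^{o(n)}$ members. Let $\hat\beta$ be a member with the smallest $S$. By Lemma 1, Lemma 2 and (1), in that order, with probability tending to one,

$$R(\hat\beta)\le(1+\delta_n)S(\hat\beta)\le(1+\delta_n)S(\beta^*)=(1+o_p(1))R(\beta^*).$$

Squaring gives $L(\hat\beta)\le(1+o_p(1))L(\beta^*)$. Since $L(\beta^*)\le L(0)\le C$, the procedure is persistent.

The general case $Z\sim N(\mu,\Sigma)$ reduces to this one. Draw $g\sim N(0,1)$, and take $p=2+\lfloor g^2\rfloor$ unused observations. Combine them linearly with weights satisfying $\sum w_i=g$ and $\sum w_i^2=1$; such weights exist because $p\ge\max(2,g^2)$. The result is $N(g\mu,\Sigma)$ given $g$, so it is $N(0,\Sigma+\mu\mu')$ unconditionally. This centered law has the same second moments as $Z$, and hence the same $L$. As $Ep\le3$, the sample suffices for $\lfloor n/4\rfloor$ independent repetitions with probability tending to one. Apply the procedure above to these, and return $0$ if the sample runs out. □

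**Remark 1** GR state their condition as a bound on the variance of $Y$, and their proof treats the variables as centered. Condition **B** contains that case. With unrestricted means a variance bound alone is not enough. Let $Y\sim N(n,1)$ be independent of $X\sim N(\theta e_1,I_m)$, where $e_j$ denotes the $j$th unit vector. The excess risk of $\beta$ is at least $(\beta_1-n\theta/(1+\theta^2))^2$. Persistence would therefore require distinguishing $\theta=0$ from $\theta=1/n$, which is impossible with $n$ observations.

The main theorem is now proved. The procedure used by GR is best subset least squares, which does not interpolate. Still, its risk is bounded by that of a vertex of a polytope, and vertices can be counted like elemental fits. This gives a second proof of Theorem 1, with no randomization, and it needs only fourth moments.

**Theorem 2** *Suppose that $EY^2\le C$ and that the squared loss satisfies* **A**. *If $k=o(n/\log n)$, then any measurable minimizer $\hat\beta$ of $\hat L$ over $B_k$ is persistent.*

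Every normal variable $W$, centered or not, has $EW^4\le3(EW^2)^2$. So **B** implies these hypotheses.

**Proof.** Choose a non-random $T=T(n,F_n)$ with $P(\|\hat\beta\|_\infty>T)\le1/n$. Its size will not matter. Consider the $2m+n(2n^2+1)$ equations

$$v_j=\pm T\quad(j\le m),\qquad r_i(v)=l/n\quad(i\le n;\ l=0,\pm1,\dots,\pm n^2).$$

For each $K$ with $|K|\le k$ and each choice of $|K|$ equations, list the solution supported in $K$ if there is exactly one, and $0$ otherwise. This list has order $k$ and $n^{O(k)}=e^{o(n)}$ members.

With probability tending to one, $\|\hat\beta\|_\infty\le T$ and $\sum r_i(\hat\beta)^2\le\sum(Y^i)^2\le n^2$. On this event, round $|r_i(\hat\beta)|$ up to the nearest multiple $t_i\le n$ of $1/n$. Let $K$ be the support of $\hat\beta$. The bounded polytope

$$\{v\in R^K:\ \|v\|_\infty\le T,\ \ |r_i(v)|\le t_i\text{ for all }i\}$$

contains $\hat\beta$. The convex function $L$ attains its maximum over this polytope at a vertex $v$. A vertex is determined by $|K|$ active constraints, so $v$ is on the list. Also, $|r_i(v)|\le|r_i(\hat\beta)|+1/n$ for all $i$. By Lemma 1 and the triangle inequality, with probability tending to one,

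$$L(\hat\beta)\le L(v)\le(1+\delta_n)\hat L(v)\le(1+\delta_n)\big(\hat L(\hat\beta)^{1/2}+1/n\big)^2 .$$

Finally, $\hat L(\hat\beta)\le\hat L(\beta^*)=L(\beta^*)+o_p(1)$ by (1), and $L(\beta^*)\le C$. □

**Remark 2** The statement of Theorem 2 can also be deduced from Oliveira (2016) by a union bound over subsets. Rounded residuals serve as cut-offs in the approximate compression schemes of Attias et al. (2024). Taking the vertex of *largest risk* is what lets us draw a conclusion about $\hat\beta$ itself.

We turn to optimality. GR use a greedy packing and Fano's inequality. The Cauchy–Schwarz inequality is enough. The argument below is an instance of a known approach; see Duchi and Wainwright (2013) and Chen, Guntuboyina and Zhang (2016).

**Theorem 3** (GR, Theorem 6) *Under* **B**, *if $k>cn/\log n$ for some $c>0$, then no sequence of procedures is persistent with respect to $B_k$.*

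**Proof.** By rescaling $Y$ we may assume $C=2$. Put $d=\lceil cn/\log n\rceil\le k$ and $q=\lfloor m/d\rfloor$, so that $q\ge4n^{\alpha-1}$ for large $n$. Let $\gamma=c(\alpha-1)/2$, and define $a>0$ by $1-2a^2=e^{-\gamma}$.

Fix $d$ disjoint blocks of $q$ variables. Let $\Theta$ consist of the $q^d$ vectors with one entry $a/\sqrt d$ in each block and zeros elsewhere. For $\theta\in\Theta\cup\{0\}$, let $P_\theta$ be the law of the sample when $X\sim N(0,I_m)$ and $Y\mid X\sim N(\theta'X,1)$. Then $\beta^*=\theta$, and the excess risk of $\beta$ is $\|\beta-\theta\|_2^2$.

Given a procedure, let $A_\theta$ be the event $\|\hat\beta-\theta\|_2\le a/2$. Two members of $\Theta$ within distance $a$ differ in at most $d/2$ blocks. So at most $2^dq^{d/2}$ of these events occur together, and some $\theta\in\Theta$ has

$$P_0(A_\theta)\le(4/q)^{d/2}\le e^{-\gamma n}.$$

Moreover, $E_0(dP_\theta/dP_0)^2=\big(Ee^{(\theta'X)^2}\big)^n=(1-2a^2)^{-n/2}=e^{\gamma n/2}$. By Cauchy–Schwarz, $P_\theta(A_\theta)^2\le e^{-\gamma n/2}$. Along these distributions the excess risk exceeds $a^2/4$ with probability tending to one. □

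## 4 Persistence at the cost of one Lasso

The procedures above search over all subsets. To avoid the search, GR add a condition.

**C:** The distributions in $\mathcal F^n$ are normal. All coordinates of $Z$ have second moments at most $C$, and $\|\beta^*\|_2\le\kappa$ for a fixed $\kappa>0$.

Like GR, we make the Lasso solution sparse by Maurey's sampling method (Pisier, 1981). The sampled vector already belongs to a short non-random list. This removes the truncation, the least squares refit and the diagonalization from their proof.

**Theorem 4** (GR, Theorem 7) *Assume* **C** *and $k=o(n/\log n)$. Let $s=o(n/\log n)$ be any integers with $k/s\to0$. There is a randomized procedure with values in $B_s$ that is persistent with respect to $B_k$. It requires one Lasso solution and $O(m)$ further operations.*

The enlargement from $k$ to $s$ non-zero entries is also present in the proof of GR, where $s$ is called $k_1$.

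**Proof.** Let $\tilde\beta$ minimize $\hat L$ subject to $\|\beta\|_1\le b=\kappa\sqrt k$. By Cauchy–Schwarz, $\beta^*$ satisfies this constraint. Given the data, let $V$ equal $b\,\mathrm{sign}(\tilde\beta_j)e_j$ with probability $|\tilde\beta_j|/b$, $j\le m$, and $0$ with the remaining probability. Let $\hat\beta$ be the average of $s$ independent copies of $V$. Sampling by binary search takes $O(m+s\log m)=O(m)$ operations.

Write $E^*$ and $\mathrm{Var}^*$ for moments given the data. Since $E^*V=\tilde\beta$,

$$E^*\hat L(\hat\beta)-\hat L(\tilde\beta)=\frac1{ns}\sum_i\mathrm{Var}^*(V'X^i)\le\frac{b^2D}{s},\qquad D=\max_j\frac1n\sum_i(X^i_j)^2 .\tag{2}$$

The normal integral gives $E\exp(X_j^2/(4C))\le\sqrt{2e}<e$. Hence $P(D>8C)\le me^{-n}$, and the bound in (2) is $o_p(1)$. Since $\|\hat\beta\|_1\le b$, the difference $\hat L(\hat\beta)-\hat L(\tilde\beta)$ is non-negative. Markov's inequality and (1) therefore give

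$$\hat L(\hat\beta)=\hat L(\tilde\beta)+o_p(1)\le\hat L(\beta^*)+o_p(1)=L(\beta^*)+o_p(1).$$

The possible values of $\hat\beta$ form a list of order $0$ with at most $(2m+1)^s=e^{o(n)}$ members. Lemma 1, for the squared loss, completes the proof. □

## 5 Concluding Remarks

In the centered case, the proof of Theorem 1 uses normality only to say that $E|Y-\beta'X|$ is a fixed multiple of $\sqrt{L(\beta)}$. Collinearity needs no attention, because the argument never measures the distance between two vectors of coefficients.

The simplicity has a price outside the present setting. Counting rows as well as columns gives a complexity term $k\log(nm)$, where nets give $k\log(em/k)$. The two have the same order when $m=n^\alpha$, $\alpha>1$, and $k\le n$, so nothing is lost in the theorem of GR. For a single model with $k=m$ variables, however, our count requires $m\log n=o(n)$, although $m=o(n)$ suffices.
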